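\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\DeclareMathOperator{\I}{I}
\DeclareMathOperator{\DD}{D}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\iV}{\mathcal V}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\begin{document}

\title{Trellis Code Error Exponent Lost by Superposing Shifted Codewords}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trellis code of memory 1 can be built by combining two shifted codeword streams letter by letter. Consider a noisy binary-input channel and a rate where the classical bounds for trellis codes meet non-degenerately; such rates have density 1 at capacity. We prove that some finite operation attains the optimal error exponent if and only if the optimal input distribution is rational. If the capacity achieving input is not uniform, the best operation on $q$ letters loses $q^{-(2+o(1))q}$ at almost every such rate.
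\end{abstract}

\section{Introduction}

The error exponents of trellis codes on discrete memoryless channels (DMCs) go back to Viterbi \cite{Viterbi} and Forney \cite{Forney}. Codes of memory 1 with long branches were studied by Thommesen and Justesen \cite{TJ}, time-invariant codes by Shulman and Feder \cite{SF}, and typical random codes by Merhav \cite{Merhav}.

Csisz\'ar, Farkas and K\'oi \cite{CFK} derived achievable exponents for asynchronous multiple access channels (MACs), and Farkas \cite{Farkas} used them to obtain trellis codes. One transmitter plays the role of two virtual senders, shifts their codewords by half a codeword length, and sends the XOR of the two streams. Block Markov superposition transmission \cite{BMST} has a similar structure. On a Z-channel, the exponent computed in \cite{Farkas} is numerically close to Forney's at high rates. For other channels that paper proposes replacing XOR by a suitable binary operation.

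This raises a question that we have not found in the literature. Can the operation be chosen so that nothing is lost against unrestricted trellis codes of the same memory? If not, how small can the loss be when each virtual sender has $q$ letters? There is no converse in \cite{CFK,Farkas}. The classical recipe, addition modulo $q$ followed by Gallager's map to the input alphabet \cite[Sec.~6.2]{Gallager}, guarantees only a polynomially small loss.

We answer both questions for binary-input DMCs at \emph{regular} rates, where the random coding and sphere packing bounds for trellis codes meet non-degenerately. Some finite operation is lossless exactly when the optimal input distribution at that rate is rational. If the capacity achieving input is not uniform, the least possible loss is $q^{-(2+o(1))q}$ at almost every regular rate. The converse holds for all codebooks, time varying or not. At regular rates near capacity it is matched by time-invariant codes.

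A heuristic explanation is the following. In the first and the last block of an error event, only one virtual sender is in error. To lose nothing there, each sender alone must be able to randomize the channel input with the optimal distribution. This is a jointly controlled lottery \cite{AM}, and finite two-party lotteries are known to produce only rational probabilities \cite{SS,KW}. The main work is to make both steps quantitative, with constants that do not depend on $q$.

Section \ref{SecKnown} gives the model and the known bounds. Section \ref{SecLoss} states and proves the results. Section \ref{SecGen} treats larger input alphabets and longer memory.

\section{Comparing With Known Bounds}\label{SecKnown}

\subsection{Notations, Definitions}

Write $[l]=\{1,\dots,l\}$. Logarithms are natural unless a base is shown. The all-one vector and matrix are $\one$ and $J$.

Until Section \ref{SecGen}, the DMC $W$ has input alphabet $\{0,1\}$ and capacity $C>0$. Every output is reachable, and some output is reachable from both inputs. Thus only useless and noiseless channels are excluded. An input distribution is identified with the probability $p$ of the letter 1. For a function $d$ on $\{0,1\}$ put $d(p)=(1-p)d(0)+pd(1)$. Gallager's function is
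\begin{equation}\label{EqE0}
E_0(\rho,p)=-\log\sum_z\Big(\sum_xp(x)W(z|x)^{\frac1{1+\rho}}\Big)^{1+\rho}.
\end{equation}
It is concave and nondecreasing in $\rho\ge0$, with value 0 and slope $\I(p,W)$ at $\rho=0$ \cite{Gallager}. The common output makes it bounded. For $\rho>0$ the outer sum in \eqref{EqE0} has positive second derivative in $p$ and equals 1 at $p=0,1$. Hence $E_0(\rho,\cdot)$ has a unique maximizer $p_\rho\in(0,1)$, which is real analytic in $\rho$. Put $E_0(\rho)=E_0(\rho,p_\rho)$. Note that always $p_1=1/2$.

Let $\delta_p(N)$ be the distance from $p$ to the nearest fraction with denominator at most $N$. Almost every $p$ has irrationality exponent 2, and its continued fraction convergents then give
\begin{equation}\label{EqDioph}
\delta_p(N)=N^{-2+o(1)}.
\end{equation}

\begin{Def}
Let $m_1,\dots,m_K$ be independent and uniform on $[\lceil\exp(nR)\rceil]$, and let $m_0=m_{K+1}=0$. A \emph{trellis code of memory 1} sends, at each time $t\in[K+1]$, a block $\mathbf x_t\in\{0,1\}^n$ determined by $(t,m_t,m_{t-1})$. It is a \emph{$q$-ary superposition code} if
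\[x_{t,i}=\phi_{t,i}\big(f_{t,i}(m_t),g_{t,i}(m_{t-1})\big),\]
where $f_{t,i},g_{t,i}$ take values in $[q]$ and $\phi_{t,i}:[q]^2\to\{0,1\}$. It is \emph{time invariant} if these maps do not depend on $t$.
\end{Def}

The codeword of the $t$-th message has the two halves $\mathbf f_t(m_t)$ and $\mathbf g_{t+1}(m_t)$. The XOR codes of \cite{Farkas} have $q=2$, with synch sequences in the role of the message 0.

Let $P_e(n,K)$ be the least probability of misdecoding $(m_1,\dots,m_K)$ over all trellis codes of memory 1, and set
\[E(R)=\inf_K\limsup_{n\to\infty}-\tfrac1n\log P_e(n,K).\]
Define $E^{(q)}(R)$ in the same way with $q$-ary superposition codes. The \emph{loss} is $\Delta_q(R)=E(R)-E^{(q)}(R)\ge0$.

\begin{Def}
For a $q\times q$ matrix $A$ with entries in $\{0,1\}$, probability vectors $\mu,\nu$ and $p\in[0,1]$, put
\[\eta_0=\sum_u\mu_u((A\nu)_u-p)^2,\quad\eta_1=\sum_u\nu_u((A^T\mu)_u-p)^2.\]
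If $\eta_0=\eta_1=0$, then $(A,\mu,\nu)$ is a \emph{$q$-ary lottery of value $p$}. The set of such values is $\iV_q$. The minimum of $\eta_0+\eta_1$ over all $(A,\mu,\nu)$ is $\Gamma_q(p)$.
\end{Def}

Thus $\Gamma_q(p)=0$ exactly when $p\in\iV_q$. Clearly $\iV_q\subseteq\iV_{q+1}$ and $\iV_2=\{0,\frac12,1\}$. Circulant matrices show $j/q\in\iV_q$ for $0\le j\le q$.

\subsection{Model, known results}

A run of $L$ wrong messages affects $L+1$ blocks. Accordingly, put
\begin{gather*}
G_L(\rho,p)=(L+1)E_0(\rho,p)-\rho LR,\\
F_L(p)=\max_{0\le\rho\le1}G_L(\rho,p),\qquad F(p)=\inf_{L\ge1}F_L(p).
\end{gather*}
As a maximum of affine functions, $F_L(p)$ is convex in $L$. The classical bounds (cf.\ \cite{Viterbi,Forney,TJ}) are
\begin{equation}\label{EqClassical}
\sup_pF(p)\le E(R)\le\inf_L\sup_{\rho\ge0,\,p}G_L(\rho,p).
\end{equation}
The left one is the random coding bound. The right one is the sphere packing bound \cite[Sec.~5.8]{Gallager}, applied to the whole frame with $K=L$.

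\begin{Def}
A rate $R\in(0,C)$ is \emph{regular} if for some $L$:
\begin{itemize}
\item[(R1)] $G_L$ has a unique maximizer $(\rho^*,p^*)$ on $[0,\infty)\times[0,1]$, this point lies in $(0,1)^2$, and the Hessian there is negative definite;
\item[(R2)] $F_{L'}(p^*)>F_L(p^*)$ for all $L'\ne L$.
\end{itemize}
\end{Def}

At a regular rate the bounds \eqref{EqClassical} meet, so
\[E(R)=F(p^*)=G_L(\rho^*,p^*).\]
Moreover, $L$ is the unique minimizer on the right of \eqref{EqClassical}.

\begin{Lem}\label{LemRegular}
The regular rates contain a union of intervals whose relative measure in $(C-x,C)$ tends to 1 as $x\downarrow0$. Also, $E(R)\to0$ as $R\uparrow C$.
\end{Lem}
\begin{IEEEproof}
The function $E_0(\rho,p)/\rho$ extends analytically to $\rho=0$. There it equals $\I(p,W)$, which has negative second derivative in $p$. So $p_\rho$ and $E_0(\rho)$ are analytic at 0, and $p_0$ achieves capacity. We have $E_0'(0)=C$ and $E_0''(0)=\partial^2_\rho E_0(0,p_0)=-\kappa$, where $\kappa$ is the variance of the information density. If $\kappa=0$, this density would equal $C$ at the common output for both inputs, which forces $C=0$. So $\kappa>0$.

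Fix $s_0$ with $E_0''<0$ on $[0,s_0]$. For small $\rho$ and all $s\ge s_0$ we have $E_0(s)/s\le E_0(s_0)/s_0<E_0'(\rho)$. Thus $s=\rho$ is the unique maximizer of $E_0(s)-sE_0'(\rho)$. Consequently (R1) holds at the rate $R=R_L(\rho)=(1+1/L)E_0'(\rho)$, with maximizer $(\rho,p_\rho)$.

Put $\psi(\rho)=E_0(\rho)-\rho R_L(\rho)$ and let $L\to\infty$. Since
\[\psi(\rho)/\rho=\kappa\rho/2-C/L+O(\rho^2+\rho/L),\]
$\psi$ has a zero $\rho_L\sim2C/(\kappa L)$. Fix $\epsilon\in(0,1)$, put $h=C/(\kappa L^2)$, and let $|\rho-\rho_L|\le(1-\epsilon)h/2$. In this range $\psi'\sim C/L$, so
\[|\psi(\rho)|\le(1-\epsilon+o(1))\,Ch/(2L).\]
At $s=\rho$, the function $s\mapsto G_{L\pm1}(s,p_\rho)$ has value $G_L(\rho,p_\rho)\pm\psi(\rho)$ and slope $\mp R/(L+1)$. Its second derivative nearby is $\sim-\kappa L$. Moving to $s=\rho\mp h$ therefore gains $(1+o(1))Ch/(2L)>|\psi(\rho)|$. So (R2) holds for $L'=L\pm1$, and by convexity for all $L'\neq L$.

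For each large $L$ we have found an interval of regular rates, of length $\sim(1-\epsilon)C/L^2$ and at distance $\sim C/L$ from $C$. These intervals are disjoint because $L$ is unique. Summing their lengths and letting $\epsilon\to0$ proves the first claim. For the second, $E$ is nonincreasing and $E(R_L(\rho_L))=E_0(\rho_L)\to0$.
\end{IEEEproof}

\section{Determining the Loss}\label{SecLoss}

\begin{Thm}\label{ThmMain}
Let $R$ be a regular rate.
\begin{itemize}
\item[(a)] $\Delta_q(R)=0$ if and only if $p^*\in\iV_q$. This holds for some $q$ if and only if $p^*$ is rational.
\item[(b)] There are $c_1,c_2>0$, depending only on $W$ and $R$, such that
\begin{equation}\label{EqMain}
c_1\,\delta_{p^*}\big(2q^{q/2}\big)^2\le\Delta_q(R)\le c_2\,\delta_{p^*}\big(q^{(1/2-\epsilon)q}\big)^2.
\end{equation}
The lower bound holds for all $q$. The upper bound holds for each $\epsilon\in(0,\frac12)$ and all $q\ge q_0(W,R,\epsilon)$.
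\item[(c)] If $E(R)\le R$, as is the case near capacity, the achievability parts of (a) and (b) hold with time-invariant codes.
\end{itemize}
\end{Thm}

\begin{Thm}\label{ThmAE}
If $p_\rho=1/2$ for all $\rho$, then XOR attains $E(R)$ at every regular rate. Otherwise, and in particular if the capacity achieving input is not uniform, all but countably many regular rates have $\Delta_q(R)>0$ for every $q$, and almost every regular rate has
\[\Delta_q(R)=q^{-(2+o(1))q}\qquad(q\to\infty).\]
\end{Thm}

\subsection{From lotteries to codes}

\begin{Lem}\label{LemAch}
If $v\in\iV_q$, then $E^{(q)}(R)\ge F(v)$. Time-invariant $q$-ary superposition codes achieve $\min\{F(v),R\}$.
\end{Lem}
\begin{IEEEproof}
Take a lottery $(A,\mu,\nu)$ of value $v$ and use the single operation $\phi(u,u')=A_{uu'}$. Draw all $f_{t,i}(m)$ from $\mu$ and all $g_{t,i}(m)$ from $\nu$, independently. The sent symbols are then i.i.d.\ with law $v$.

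Condition on the codewords of the sent messages and of the message 0. Consider a competitor that differs from the sent sequence exactly on $S\neq\emptyset$. In each block of $T=S\cup(S+1)$, at least one argument of $\phi$ is fresh. By the lottery property, the competitor's symbols in these blocks are conditionally i.i.d.\ with law $v$. Gallager's argument \cite[Sec.~5.6]{Gallager} needs only this pairwise independence. For $0\le\rho\le1$, it bounds the probability that some such competitor is at least as likely as the sent sequence by
\begin{equation}\label{EqGal}
\lceil\exp(nR)\rceil^{\rho|S|}\exp\{-n|T|E_0(\rho,v)\}.
\end{equation}
Since $|T|\ge|S|+1$ and there are fewer than $2^K$ sets $S$, the first claim follows.

Now draw one pair $\mathbf f,\mathbf g$ and use it at all times. Except with probability $K^2\exp(-nR)$, the sent messages are distinct. Decode by maximum likelihood among sequences with distinct entries. Classify the competitors by the set $S$ of positions holding a message that was not sent at any time, and by their entries outside $S$. There are at most $(K+1)^K$ classes.

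If $S\ne\emptyset$, the blocks in $T$ behave as before. Outside $T$, all members of the class have the same symbols, and these are fixed by the conditioning. Each such symbol $\hat x$ multiplies Gallager's bound by
\[\textstyle\sum_zW(z|x)^{1/(1+\rho)}W(z|\hat x)^{\rho/(1+\rho)}\le1.\]
So \eqref{EqGal} holds for the class.

If $S=\emptyset$, the competitor is a permutation of the sent sequence. Let $s$ and $s'$ be the first and last positions where they differ. The four input blocks at times $s$ and $s'+1$ are built from six distinct half-codewords. Two blocks at the same time share one half-codeword, and blocks at different times share none. By the lottery property the four blocks are independent. The Bhattacharyya bound gives the exponent $2E_0(1,v)\ge F_1(v)$.
\end{IEEEproof}

\subsection{From codes to approximate lotteries}

Fix a regular rate. Put $r=LR/(L+1)$ and $e=E(R)/(L+1)$; by (R1), $e>0$. We use the tilted channels of the sphere packing bound \cite{SGB}, and keep a divergence term that is usually discarded.

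\begin{Lem}\label{LemTest}
There is $c\in(0,1]$, depending only on $W$ and $R$, with the following property. For every $\tau\in[0,1]$ there is a channel $V^\tau\ll W$ such that $\DD(V^\tau\|W|\tau)\le e$ and
\begin{equation}\label{EqTest}
\sum_{i=1}^n\I(\pi_i,V^\tau)\le nr-c\sum_{i=1}^n(\pi_i-p^*)^2
\end{equation}
whenever $\pi_1,\dots,\pi_n\in[0,1]$ have average $\tau$.
\end{Lem}
\begin{IEEEproof}
For $s>0$ put $\alpha_s(z)=\sum_xp_s(x)W(z|x)^{1/(1+s)}$ and
\[Q_s(z)\propto\alpha_s(z)^{1+s},\qquad V_s(z|x)\propto W(z|x)^{\frac1{1+s}}\alpha_s(z)^s.\]
Stationarity of $p_s$ says that all three normalizing sums equal $\exp(-E_0(s))$. Let $d_s(x)=\DD(V_s(\cdot|x)\|W(\cdot|x))$ and $j_s(x)=\DD(V_s(\cdot|x)\|Q_s)$. Substitution gives $p_sV_s=Q_s$ and
\begin{gather}
d_s(x)+s\,j_s(x)=E_0(s),\label{EqKKT}\\
\I(\pi,V_s)=j_s(\pi)-\DD(\pi V_s\|p_sV_s).\label{EqGolden}
\end{gather}
Choose $\bar s$ with $\sup E_0\le\bar sr/2$. By (R1) and compactness there is $c'>0$ with
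\begin{equation}\label{EqGrowth}
E_0(s)-sr\le e-c'(p_s-p^*)^2,\qquad0<s\le\bar s.
\end{equation}

If $d_{\bar s}(\tau)\le e$, take $V^\tau=V_{\bar s}$. The left side of \eqref{EqTest} is then at most $nj_{\bar s}(\tau)\le nr/2$, which suffices for $c\le r/2$.

Otherwise, use that $d_s(\tau)$ is continuous in $s$ and at most $E_0(s)\le sC$. So $d_s(\tau)=e$ for some $s\in[e/C,\bar s]$. Take $V^\tau=V_s$. By \eqref{EqKKT} and \eqref{EqGrowth},
\[j_s(\tau)=(E_0(s)-e)/s\le r-(c'/\bar s)(p_s-p^*)^2.\]
The two rows of $V_s$ are distinct. Pinsker's inequality therefore gives $\DD(\pi V_s\|p_sV_s)\ge c''(\pi-p_s)^2$, with $c''>0$ uniform on $[e/C,\bar s]$. Sum \eqref{EqGolden} over the $\pi_i$ and use $(\pi-p^*)^2\le2(\pi-p_s)^2+2(p_s-p^*)^2$.
\end{IEEEproof}

\begin{Lem}\label{LemConv}
At a regular rate, $\Delta_q(R)\ge\theta E(R)$ for every $q$, where $\theta=c\,\Gamma_q(p^*)/(4L+4)$.
\end{Lem}
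\begin{IEEEproof}
Write $\Gamma=\Gamma_q(p^*)$ and assume $\Gamma>0$. Take any $q$-ary superposition code with $K=2L$. Block $L+1$ depends only on the independent messages $m_L$ and $m_{L+1}$. By the definition of $\Gamma$, for every $i$,
\[\sum_{s\in\{L,L+1\}}\EE\big(\Pr\{X_{L+1,i}=1\mid m_s\}-p^*\big)^2\ge\Gamma.\]
Hence, for $S=[L]$ or for $S=[2L]\setminus[L]$, the tuple $M'$ of messages outside $S$ satisfies
\begin{equation}\label{EqDev}
\sum_{i=1}^n\EE\big(\Pr\{X_{L+1,i}=1\mid M'\}-p^*\big)^2\ge n\Gamma/2.
\end{equation}
In both cases $T=S\cup(S+1)$ has $L+1$ elements and contains $L+1$.

Let $\tau_t$ be the type of the input block $\mathbf X_t$. Define a new law $\tilde P$ as follows. Each block $t\in T$ passes through the DMC $\tilde V^{\tau_t}=(1-\theta)V^{\tau_t}+\theta W$, and the other blocks pass through $W$. By convexity,
\[\DD(\tilde V^\tau\|W|\tau)\le(1-\theta)e,\qquad\I(\pi,\tilde V^\tau)\le\I(\pi,V^\tau)+\theta.\]
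Put $\pi_{t,i}=\Pr\{X_{t,i}=1\mid M',\tau_t\}$. The average of $\pi_{t,i}$ over $i$ is identically $\tau_t$. Conditioning on $\tau_t$ costs at most $\log(n+1)$ and makes block $t$ memoryless. So under $\tilde P$,
\begin{align*}
\I(m_S\wedge\mathbf Z|M')&\le\sum_{t\in T}\I(\mathbf X_t\wedge\mathbf Z_t|M')\\
&\le\sum_{t\in T}\sum_{i=1}^n\EE\,\I(\pi_{t,i},\tilde V^{\tau_t})+o(n)\\
&\le n(L+1)(r+\theta)-nc\Gamma/2+o(n)\\
&=n(LR-c\Gamma/4)+o(n).
\end{align*}
The third line uses \eqref{EqTest} in every block, together with Jensen's inequality and \eqref{EqDev} in block $L+1$. By Fano's inequality, the error event $\mathcal E$ of any decoder has $\tilde P(\mathcal E)\ge c\Gamma/(4LR)-o(1)$.

Given the messages, the log-likelihood ratio of $\tilde P$ to the true law is a sum of independent terms. Under $\tilde P$ its mean is at most $n(1-\theta)E(R)$ and its variance is $O(n)$, uniformly in the code. Chebyshev's inequality gives
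\[\Pr(\mathcal E)\ge(\tilde P(\mathcal E)-o(1))\exp\{-n(1-\theta)E(R)-n^{2/3}\}.\]
Thus $E^{(q)}(R)\le(1-\theta)E(R)$.
\end{IEEEproof}

\subsection{From approximate lotteries to fractions}

An approximate lottery may use some letters very rarely, and its matrix may be badly conditioned. The next bound is unaffected by either.

\begin{Lem}\label{LemStable}
For all $q$ and $p$, $\ \Gamma_q(p)\ge\frac12\delta_p(2q^{q/2})^2$.
\end{Lem}
\begin{IEEEproof}
Fix $(A,\mu,\nu)$ and write $\delta=\delta_p(2q^{q/2})$. Since $J$ has rank one, the minor of $A-zJ$ on rows $U$ and columns $U'$ has the form $r_{UU'}-zs_{UU'}$, with integer coefficients. Hadamard's inequality at $z=0$ and $z=1$ gives $|s_{UU'}|\le2q^{q/2}$. Therefore $|r_{UU'}-ps_{UU'}|\ge\delta|s_{UU'}|$.

For $\lambda>0$ put
\begin{gather*}
B(z)=\operatorname{diag}(\sqrt\mu)\,(A-zJ)\operatorname{diag}(\sqrt\nu),\\
\Phi(z)=\det\big(I+\lambda B(z)^TB(z)\big).
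\end{gather*}
By the Cauchy--Binet formula, $\Phi(z)$ is the sum of the squares of all minors of $B(z)$, where a minor of order $k\ge0$ has weight $\lambda^k$. Each minor of $B(z)$ is a constant multiple of the corresponding minor of $A-zJ$. So $\Phi$ is quadratic in $z$, and its leading coefficient $\Phi_2$ satisfies
\begin{equation}\label{EqPhi}
\Phi(p)\ge\delta^2\Phi_2.
\end{equation}

Now pass to orthonormal bases whose first vectors are $\sqrt\mu$ and $\sqrt\nu$. This leaves $\Phi$ unchanged and turns $B(z)$ into
\[\begin{pmatrix}b_0-(z-p)&b^T\\ b'&N\end{pmatrix},\]
where $b_0^2+|b'|^2=\eta_0$ and $b_0^2+|b|^2=\eta_1$. Only the corner depends on $z$, so the same expansion gives
\[\Phi_2=\lambda\det(I+\lambda N^TN).\]
Fischer's inequality and then the rank-one determinant formula give
\begin{align*}
\Phi(p)&\le(1+\lambda\eta_0)\det(I+\lambda N^TN+\lambda bb^T)\\
&\le(1+\lambda\eta_0)(1+\lambda\eta_1)\det(I+\lambda N^TN).
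\end{align*}
With $\eta=\eta_0+\eta_1$, \eqref{EqPhi} now yields $\delta^2\le(1+\lambda\eta/2)^2/\lambda$. Take $\lambda=2/\eta$, or let $\lambda\to\infty$ if $\eta=0$. This gives $\delta^2\le2\eta$.
\end{IEEEproof}

\subsection{From fractions to lotteries}

It remains to construct good operations. The construction belongs to a known line of work on 0--1 matrices. H\aa stad \cite{Hastad} and Alon and V\~u \cite{AV} used Hadamard matrices to force numbers of size $q^{(1/2-o(1))q}$. Prescribed determinants were constructed by Shah \cite{Shah} and by Shitov (see the account in \cite{Jain}). We need nonnegative solutions on both sides of the matrix, so we give a full proof. Notation in this subsection is local.

\begin{Lem}\label{LemBuild}
For $\epsilon>0$ and $q\ge q_0(\epsilon)$, every fraction in $[\frac14,\frac13]$ with denominator at most $q^{(1/2-\epsilon)q}$ belongs to $\iV_q$.
\end{Lem}
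\begin{IEEEproof}
\emph{Step 1: balanced systems.} Consider finitely many points with weights $\xi_j\ge0$ and total weight $\sigma$. A \emph{unit set} is a set of points of weight 1. The \emph{cone} is generated by the indicator vectors $\one_U$ of the unit sets. Call the system \emph{balanced} if the cone contains $\one$.

A balanced system with $M$ points gives $1/\sigma\in\iV_M$. Indeed, by Carath\'eodory's theorem $\one=\sum_Uy_U\one_U$ with $y_U\ge0$ and at most $M$ sets. The inner product with $\xi$ shows $\sum y_U=\sigma$. The incidence matrix, with $\mu=y/\sigma$ and $\nu=\xi/\sigma$, is the required lottery.

We use four constructions of balanced systems.

(A) A disjoint union of balanced systems is balanced, and the totals add.

(B) Any $j\ge N$ points of weight $1/N$ form a balanced system.

(C) If a balanced system has $\sigma>1$, divide its weights by $\sigma-1$. The complements of the old unit sets show that the new system is balanced. Its total is $\sigma/(\sigma-1)$.

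(D) Suppose a point $*$ has weight $t\le1$, and the cone contains $\one-2^{-d}\one_{\{*\}}$ for an integer $d\ge1$. Add points $P_j$ of weight $1-t2^{-j}$ for $0\le j\le d$, and points $Q_j,Q_j'$ of weight $t2^{-j}$ for $j\in[d]$. Use the following unit sets and coefficients, where $j\in[d]$:
\begin{center}
\begin{tabular}{ll}
$\{*,P_0\}$&$2^{-d}$\\
$\{P_j,Q_j\}$ and $\{P_j,Q'_j\}$&$2^{j-1-d}$ each\\
$\{P_{j-1},Q_j,Q'_j\}$&$1-2^{j-1-d}$.
\end{tabular}
\end{center}
They cover each new point exactly once and supply the missing $2^{-d}$ at $*$. So the enlarged system is balanced. It has $3d+1$ new points, and its total has grown by $d+1-t2^{-d}$.

\emph{Step 2: encoding a fraction.} Let $m=4k-1$ be a large prime. Let $H_{ij}=1$ if $i-j$ is zero or a square modulo $m$, and $H_{ij}=0$ otherwise. This $m\times m$ matrix has all row and column sums $2k$, and $H^TH=k(I+J)$ \cite{Paley}.

Let $\vartheta=N_1/N_2\in[0,1]$ with $N_2<k^m$. Doubling both integers repeatedly, we may assume $N_2\ge k^m/2$. Put $\ell=\lceil\log_2k\rceil$, and let $\Lambda$ be the least power of two that is at least $10+4\ell$. Writing each base-$k$ digit in binary gives bits $a_{ij}$ with
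\[N_1k^{-m}=\sum_{i=1}^m\sum_{j=1}^\ell a_{ij}2^{\ell-j}k^{-i}.\]
Define bits $b_{ij}$ from $N_2$ in the same way.

Take \emph{main} unknowns $y_i,h_i$ $(i\in[m])$ and $u$. Take \emph{auxiliary} unknowns $y_0,w,\zeta$, together with $\alpha_j,\beta_j$ $(j\in[\ell])$ and $\gamma_j$ $(j\in[\Lambda])$. With $\alpha_0=\beta_0=0$, $y=(y_1,\dots,y_m)$ and $Y=\sum_{i=1}^my_i$, impose
\begin{gather}
h+Hy=0,\qquad 2w+\textstyle\sum_ih_i=0,\label{EqS1}\\
(H^Th)_i+w+y_{i-1}=0\quad(i\in[m]),\label{EqS2}\\
\textstyle\sum_ia_{ij}y_i+2\alpha_{j-1}-\alpha_j=0\quad(j\in[\ell]),\notag\\
\textstyle\sum_ib_{ij}y_i+2\beta_{j-1}-\beta_j=0\quad(j\in[\ell]),\notag\\
u+Y+\textstyle\sum_ih_i=0,\qquad\gamma_j-\beta_\ell=0\quad(j\in[\Lambda]),\notag\\
u+Y+2\big(y_0+w+\zeta+\textstyle\sum_j(\alpha_j+\beta_j)\big)-2\sum_j\gamma_j=0.\label{EqS3}
\end{gather}
Equations \eqref{EqS1} and \eqref{EqS2} give $w=kY$ and $ky_i=y_{i-1}$. So the solution with $y_0=1$ has $y_i=k^{-i}$, $h\le0$, $u=(2k-1)Y$ and $w\le2$. It also has $\alpha_j,\beta_j\in[0,1]$, $\beta_\ell\ge\frac12$ and $\alpha_\ell/\beta_\ell=\vartheta$. Finally, $2\zeta\ge\Lambda-10-4\ell\ge0$.

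Create one point for each main unknown, carrying its value. For each auxiliary unknown, of value $z$, create four points carrying $z,z,-z,-z$. Call the resulting vector $x$. It has $2m+O(\log m)$ entries, and they sum to zero. In the equations, main unknowns have coefficients in $\{0,1\}$ and auxiliary ones in $\{0,\pm1,\pm2\}$. Hence each equation says that $x(S)=0$ for a set $S$ of points, where $x(S)$ is the sum of $x$ over $S$. Pairs of opposite copies also have sum zero.

Let $\Pi$ consist of $u,y_1,\dots,y_m$ and all copies with the plus sign. Then $x\ge0$ on $\Pi$ and $x\le0$ on $\Pi^c$. By \eqref{EqS3}, $x(\Pi)=4\Lambda\beta_\ell$. Use the weights $\xi=|x|/x(\Pi)$. Their total is 2, so the complement of a unit set is a unit set. Both $\Pi$ and $\Pi^c$ are unit sets, and so is the symmetric difference $S\triangle\Pi^c$ whenever $x(S)=0$. Let $*$ be a plus copy of $\alpha_\ell$. Its weight is $\vartheta/(4\Lambda)$.

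\emph{Step 3: the hypothesis of (D).} Let $\xi'$ be any real vector with $|\xi'(U)|\le1$ for all unit sets $U$. Let $x'$ equal $\xi'$ on $\Pi$ and $-\xi'$ on $\Pi^c$. Whenever $x(S)=0$,
\[|x'(S)|=|\xi'(S\triangle\Pi^c)-\xi'(\Pi^c)|\le2.\]
Write $x'=\lambda x+x''$, where $x''$ vanishes at one copy of $y_0$. Then $x''$ obeys the same bounds, so it solves the equations approximately. From \eqref{EqS1} and \eqref{EqS2} we get $ky''_i-y''_{i-1}=O(m)$, hence $y_i''=O(1)$. The remaining equations, and $2^\ell\le2k$, bound every entry of $x''$ by $m^{O(1)}$. Since $|x'(\Pi)|\le1\le x(\Pi)$, also $|\lambda|\le m^{O(1)}$. Thus $|\xi'_*|\le2^d$ for an integer $d=O(\log m)$ that does not depend on $\vartheta$ or $\xi'$.

By the separation theorem, $2^{-d}\one_{\{*\}}$ is a convex combination of vectors $\pm\one_U$. The vectors $\one-\one_U=\one_{U^c}$ and $\one+\one_U=2\one_U+\one_{U^c}$ lie in the cone, so (D) applies. Put $D=d+\log_2(4\Lambda)$. We obtain a balanced system with $2m+O(\log m)$ points and total $d+3-\vartheta2^{-D}$.

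\emph{Step 4: assembling.} Applying (D) to a single point of weight 1 gives the total $j+2-2^{-j}$ with $3j+2$ points. Put $N=\lceil\sqrt m\rceil$, and let $\sigma\in[N/2,N+1]$ be a fraction with denominator below $k^m$. Write $\lceil\sigma\rceil-\sigma$ as a sum of distinct terms $2^{-j}$, $j\in[D]$, plus $\vartheta2^{-D}$ with $\vartheta\in[0,1)$. The denominator of $\vartheta$ is below $k^m$. The union of the corresponding systems has total $O(\log^2m)$, congruent to $\sigma$ modulo 1. Adding points of weight 1 gives a balanced system of total $\sigma$, with $2m+O(\sqrt m)$ points.

Finally, let $v=r/s\in[\frac14,\frac13]$ with $s<k^m$. Choose the integer $j\in[N,3N]$ for which $\omega=1/v-1-j/N$ lies in $[1/N,2/N)$. Then $\sigma=1+1/\omega$ lies in $[N/2,N+1]$. Its denominator divides the integer $rN\omega<2r<k^m$. Apply (C) to the system of total $\sigma$, and adjoin (B). The new total is $1+\omega+j/N=1/v$, and there are $2m+O(\sqrt m)$ points.

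By the prime number theorem for progressions, we can keep this number at most $q$ with $m=(\frac12-o(1))q$. Then $k^m=q^{(1/2-o(1))q}$.
\end{IEEEproof}

\begin{Lem}\label{LemMove}
Every $p\in(0,1)$ has a neighborhood that can replace $[\frac14,\frac13]$ in Lemma \ref{LemBuild}, with $q_0$ depending also on $p$.
\end{Lem}
\begin{IEEEproof}
Take a small $\gamma>0$. Put $\omega_0=\gamma$, $\omega_1=p-0.3\gamma$ and $\omega_2=1-\omega_0-\omega_1$. Let
\[G(\alpha)=\begin{pmatrix}\alpha&1&0\\1&g_{11}&g_{12}\\0&g_{12}&g_{22}\end{pmatrix},\]
where $g_{11}=p-\gamma(1-p)/\omega_1$, $g_{12}=p$ and $g_{22}=p+\gamma p/\omega_2$. Then $G(0.3)\omega=p\one$ and $\det G(0.3)=-p+O(\gamma)\ne0$. At $\alpha=0.3$, the function $v(\alpha)=1/(\one^TG(\alpha)^{-1}\one)$ has value $p$ and derivative $\gamma^2>0$.

Perturb the $g_{ij}$ slightly, to fractions with a common denominator $Q$. Then $v$ still maps a subinterval of $[\frac14,\frac13]$ onto a neighborhood of $p$. On this subinterval the probability vector $\omega(\alpha)=v(\alpha)G(\alpha)^{-1}\one$ is positive, and $\omega_0(\alpha)\le2\gamma$. Now $v$ is a fixed fractional linear map with rational coefficients, so its inverse increases denominators by at most a constant factor.

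In $G(\alpha)$, replace $\alpha$ by a lottery of that value from Lemma \ref{LemBuild}. Replace each $g_{ij}$ by a $Q\times Q$ circulant of density $g_{ij}$, and replace 0 and 1 by constant blocks. Give the three groups of rows, and of columns, the probabilities $\omega(\alpha)$. Within the first group use the lottery's distributions, and within the others use the uniform distribution. This is a lottery of value $v(\alpha)$ with only $2Q$ additional letters.
\end{IEEEproof}

\subsection{Proofs of the theorems}

\begin{IEEEproof}[Proof of Theorem \ref{ThmMain}]
Lemmas \ref{LemConv} and \ref{LemStable} give the lower bound in \eqref{EqMain}. Lemma \ref{LemConv} also gives $\Delta_q(R)>0$ if $p^*\notin\iV_q$, and Lemma \ref{LemAch} gives $\Delta_q(R)=0$ if $p^*\in\iV_q$. By Lemma \ref{LemStable} and the circulant examples, $\bigcup_q\iV_q=\mathbb Q\cap[0,1]$. This proves (a).

For $v$ near $p^*$, the strict inequalities (R2) persist for the neighbors of $L$. Convexity in $L$ and stationarity of $p^*$ then give
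\begin{equation}\label{EqNear}
F(v)=F_L(v)\ge G_L(\rho^*,v)\ge E(R)-c_2(v-p^*)^2.
\end{equation}
Let $v$ be the fraction nearest to $p^*$ with denominator at most $q^{(1/2-\epsilon)q}$. For large $q$, Lemma \ref{LemMove} gives $v\in\iV_q$. Lemma \ref{LemAch} now gives the upper bound in \eqref{EqMain}. It also gives (c), since $F(v)\le E(R)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{ThmAE}]
XOR with uniform letters is a lottery of value $1/2$, which proves the first claim. Otherwise the analytic function $\rho\mapsto p_\rho$ is not constant, because $p_1=1/2$. Under such a function, preimages of countable sets are countable and preimages of null sets are null. At a regular rate, $p^*=p_{\rho^*}$ and $R=(1+1/L)E_0'(\rho^*)$. There are countably many $L$, and $E_0'$ is locally Lipschitz. So $p^*$ is rational at only countably many regular rates, and it satisfies \eqref{EqDioph} at almost all of them. Insert \eqref{EqDioph} in \eqref{EqMain} and let $\epsilon\to0$.
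\end{IEEEproof}

\begin{Rem}
For a Z-channel put $u=W(0|1)^{1/(1+\rho)}\in(0,1)$. At $p=1/2$, the $p$-derivative of the outer sum in \eqref{EqE0} has the sign of
\[1-u^{1+\rho}-(1-u)^{1-\rho}(1-u^2)^\rho.\]
By H\"older's inequality this is positive for $0<\rho<1$. So $p^*<1/2$, and $\Delta_2(R)>0$ at \emph{every} regular rate. At the rates $R_L(\rho_L)=E_0(\rho_L)/\rho_L$ of Lemma \ref{LemRegular}, $E(R)$ equals Forney's exponent $E_0(\rho_L)$. At these rates the XOR construction of \cite{Farkas} is therefore strictly below Forney's exponent, whatever codebooks are used.
\end{Rem}

\section{Generalizations}\label{SecGen}

\subsection{Extending the result to larger input alphabets}

Let $W$ have $d$ inputs, positive capacity, and an output reachable from all inputs. Define regular rates as before, with the maximizer $P^*$ in the interior of the simplex. The proof of Lemma \ref{LemRegular} applies if the rows of $W$ are linearly independent and the capacity achieving input has full support.

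\begin{Thm}
At a regular rate, $\Delta_q(R)=0$ for some $q$ if and only if $P^*$ is rational. If some $P^*(x)$ is irrational and not a Liouville number, then $\Delta_q(R)=q^{-\Theta(q)}$.
\end{Thm}
\begin{IEEEproof}
A lottery is now an operation with values in the input alphabet, together with two letter distributions, such that the result has the same law given either argument. Define $\Gamma_q$ with the Euclidean norm. Lemma \ref{LemAch} and \eqref{EqNear} are unchanged. Modular addition followed by a map to the inputs realizes every rational law.

In Lemma \ref{LemTest}, a maximizer $P_s$ need not be unique or interior. However, $\alpha_s$ is unique by strict convexity, and hence continuous in $s$. The optimality conditions \cite[Thm.~5.6.5]{Gallager} say that the normalizing sum of $V_s(\cdot|x)$ is at least that of $Q_s$, with equality if $P_s(x)>0$. So \eqref{EqGolden} holds, and \eqref{EqKKT} holds with ``$\le$''. When $d_s(\tau)=e$, (R1) gives
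\[j_s(\tau)\le r-c'\big(|s-\rho^*|^2+\|P_s-P^*\|^2\big).\]
This already proves \eqref{EqTest} when $s$ is outside a fixed neighborhood of $\rho^*$. Near $\rho^*$ the Pinsker step works, because the rows of $V_{\rho^*}$ are linearly independent. Indeed, a dependence would give a direction in the simplex along which $E_0(\rho^*,\cdot)$ is constant, contrary to (R1).

Lemma \ref{LemConv} follows, with $\theta$ divided by $d$. Applying Lemma \ref{LemStable} to the indicator of each input letter gives
\[\Delta_q(R)\ge c_1\max_x\delta_{P^*(x)}(2q^{q/2})^2.\]
This proves both converse statements.

For the upper bound, write $P^*$ as the uniform mixture of $d$ laws, each supported on at most two letters (the alias method \cite{Walker}). For large $q'$, Lemma \ref{LemMove} approximates them within $(q')^{-q'/3}$ by $q'$-ary lotteries, which we index by $\mathbb Z_d$. Let each sender's letter consist of a uniform element of $\mathbb Z_d$ and, independently, one letter for each of these lotteries. The sum of the two elements of $\mathbb Z_d$ selects the lottery that is played. Coupling a sender's $d$ lottery letters through their quantiles leaves at most $dq'$ combinations. We obtain a $d^2q'$-ary lottery within $O((q')^{-q'/3})$ of $P^*$. Now use \eqref{EqNear} and Lemma \ref{LemAch}.
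\end{IEEEproof}

\subsection{Extending the result to longer memory}

Return to binary input and fix a memory $a\ge2$. The frame has $K+a$ blocks. As proposed in \cite{Farkas}, each symbol of a superposition code is a function of $a+1$ letters from $[q]$, one for each of $m_t,\dots,m_{t-a}$. Define regular rates using $G_L=(L+a)E_0-\rho LR$.

\begin{Thm}
Consider time-varying codes of memory $a$ at a regular rate. Then $\Delta_q(R)=0$ for some $q$ if and only if $p^*$ is rational. With constants depending also on $a$, the lower bound in \eqref{EqMain} holds, and so does the upper bound if $L\ge a$. If the capacity achieving input is not uniform, then $\Delta_q(R)=q^{-(2+o(1))q}$ on a set of rates of density 1 at $C$.
\end{Thm}
\begin{IEEEproof}
For the converse, replace $L+1$ by $L+a$ in $r$, $e$ and $\theta$, and take $K=2L+a-1$. Block $L+a$ is the last block affected by $S=[L]$, and the first one affected by $S=\{L+a,\dots,K\}$. Given its $a-1$ middle messages, it is a binary operation on letters of $m_L$ and $m_{L+a}$. So \eqref{EqDev} holds in this block for one of the two sets. The rest of Lemma \ref{LemConv} is unchanged.

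For achievability, draw all letters independently. For an error set $S$, let $\pi_t$ be the conditional law of a symbol of block $t$, given its arguments that belong to messages outside $S$. Apply Gallager's argument conditionally on these arguments. The last factor of \eqref{EqGal} becomes
\[\prod_t\big(\EE\exp\{-E_0(\rho,\pi_t)\}\big)^n.\]
For rational $v$, a thresholded modular sum of uniform letters has $\pi_t=v$ in every affected block. There are at least $|S|+a$ such blocks, so $F(v)$ is achieved. With \eqref{EqNear} and sphere packing, this proves $E(R)=G_L(\rho^*,p^*)$ and the rationality criterion.

Now let $L\ge a$, and choose $v$ as in the proof of Theorem \ref{ThmMain}. Let the first and last arguments play the lottery of Lemma \ref{LemMove}. Let the middle arguments be uniform on $\mathbb Z_Q$, and let their sum shift the circulants cyclically. Every shift is a lottery with the same $\mu$, $\nu$ and $v$. So $\pi_t=v$ for $t\in S\cup(S+a)$.

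In any other affected block, $\pi_t=p^*+O(\gamma)$ with probability at least $1-4\gamma$. The function $E_0(\rho,p)/\rho$ extends continuously to $[0,1]^2$ and is positive at $p=p^*$. Hence, for any $\epsilon'>0$, a small fixed $\gamma$ makes such a block contribute at least $(1-\epsilon')E_0(\rho,v)$ to the exponent, uniformly in $\rho\in[0,1]$. There are three cases.

If $S$ is an interval of length at least $a$, all affected blocks lie in $S\cup(S+a)$. The exponent is at least $F_{|S|}(v)$.

If $S$ is not an interval, it affects at least $a+1$ blocks outside $S$. For $\epsilon'\le1/(a+1)$, the exponent is again at least $F_{|S|}(v)$.

If $S$ is an interval with $|S|<a\le L$, the exponent is at least $F_{|S|}(v)-\epsilon'a\sup E_0$. By (R2), this exceeds $E(R)$ for small $\epsilon'$ and large $q$.

So \eqref{EqNear} gives the upper bound. The proof of Lemma \ref{LemRegular} works with $R_L(\rho)=(1+a/L)E_0'(\rho)$ and $h=aC/(\kappa L^2)$. It gives intervals of length $\sim(1-\epsilon)aC/L^2$ at distance $\sim aC/L$ from $C$. The last claim follows as in Theorem \ref{ThmAE}.
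\end{IEEEproof}

\section{Outlook}

The results are confined to regular rates. At low rates, and near the rates where the dominant error length changes, the bounds \eqref{EqClassical} need not meet, and we have not determined the loss there.

For more than two input letters, the constant in $q^{-\Theta(q)}$ remains open. Time invariance was proved only for memory 1 and $E(R)\le R$. Finally, our decoders use the channel matrix. It would be interesting to obtain the same bounds with a universal decoder, as in \cite{CFK,Farkas}.

\end{document}
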